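# Rank Tests for Jumps: Finite-Sample Level for Every Scalar Diffusion, Optimal Power under a Doubling Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A process is observed at intervals of length $1/n$, and we must decide whether it has jumped. We construct a test that uses only the ranks of the observed levels. Its rejection probability is at most $\alpha$ for every $n$ and every regular, time-homogeneous scalar diffusion without killing, even if the data are rounded by an unknown monotone rule.

This validity need not cost any power asymptotically. Take unrounded data, a speed measure that is doubling in natural scale, and a bounded number of jumps at independent uniform times. With $\alpha=1/\ln n$, the sum of the two error probabilities is then within $o(1)$ of that of the best test that knows both the diffusion and the jump law. Under Hölder-continuous stochastic volatility, the same test is asymptotically valid and attains the sharp boundary $\sigma_t\sqrt{2\ln n/n}$.

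Keywords: High Frequency Data, Jump, Rank Test, Speed Measure, Power Envelope.

## 1. INTRODUCTION

Diffusions are the standard continuous models for prices and interest rates. Discrete data always move in steps, so a test for jumps has to say which steps are too large for a continuous path. The usual answer treats returns as locally normal with a slowly varying variance. This approximation underlies the tests of Barndorff-Nielsen and Shephard (2006), Lee and Mykland (2008) and Aït-Sahalia and Jacod (2009), and the recent combination of Ma and Feng (2026). Lee and Ploberger (2009) asked how small a jump can be detected in this setting, and found the rate $\sqrt{\ln n/n}$; see also Lee, Loretan and Ploberger (2013).

Local normality, however, is a much stronger hypothesis than continuity. A diffusion can have a discontinuous volatility function, stick at some levels, or fail to be a semimartingale, and recorded prices are rounded. A rejection may therefore have nothing to do with jumps. Aït-Sahalia (2002) posed the question for scalar diffusions as a class and gave a criterion on the transition density, but this provides neither a finite-sample level nor optimal local power. Our aim is a test that is valid for the whole class and, on a large part of it, as powerful as if the model were known. To our knowledge, no earlier test has both properties.

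## 2. LOCAL POWER BOUND

By a *diffusion* we mean a regular, time-homogeneous strong Markov process on an interval, with continuous paths, no killing and any initial law. The null hypothesis is that $X$ is a diffusion. Its scale function $s$ and speed measure $m$ are unrestricted.

We measure time in sampling intervals, so the observation at date $i/n$ is written $X_i$, $0\le i\le n$. Let $T_y$ be the hitting time of $y$, and put

$$\Lambda(x,y)=\sup_{\theta>0}\left\{-\ln E_xe^{-\theta T_y}-\theta\right\},\qquad \Lambda_i=\Lambda(X_{i-1},X_i).$$

For $x<y$, Markov's inequality gives

$$P_x(X_1\ge y)\le P_x(T_y\le1)\le e^{-\Lambda(x,y)},\tag{1}$$

and likewise for downward moves. For $\sigma$ times a Brownian motion, $\Lambda(x,y)=(y-x)^2/(2\sigma^2)$.

Power is studied on the class $\mathcal D(\kappa)$ of diffusions for which $s$ maps the state interval onto $\mathbb R$ and, in natural scale,

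$$m([z-2r,z+2r])\le\kappa\, m([z-r,z+r])\qquad\text{for all }z\text{ and }r>0.$$

For suitable $\kappa$, this includes $dX=\mu(X)dt+\sigma(X)dW$ whenever $\mu$ is integrable and $\sigma$ is measurable and bounded away from $0$ and $\infty$. It also includes skew Brownian motion and diffusions with singular doubling speed measures. The class does not depend on the unit of time.

Under the alternative there are $N$ jumps, at independent times uniform on the observation period. At a jump, the state moves according to an arbitrary Markov kernel $\nu$. Between jumps it follows the diffusion. Let $P_n$ and $Q_n$ be the laws of the data without and with jumps, and let

$$\pi_n=\text{probability that }\Lambda_i>\ln n\text{ for some interval }(i-1,i]\text{ containing a jump}.$$

The numbers $N$ and $\kappa$ are fixed. The diffusion, its initial law and $\nu$ may depend on $n$, and the $o(1)$ terms are uniform in them. A Poisson number of jumps with bounded mean is covered by conditioning.

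We will show three things.

1. On $\mathcal D(\kappa)$, no test has power exceeding its size by more than $\pi_n+o(1)$, even if the diffusion and $\nu$ are known.
2. One rank test has level $\alpha$ for all diffusions and all $n$.
3. On $\mathcal D(\kappa)$, this test has power at least $\pi_n-o(1)$, even with $\alpha=1/\ln n$.

**THEOREM 2.1.** *On $\mathcal D(\kappa)$, every test $\varphi_n$ satisfies*

$$\int\varphi_n\,dQ_n\le\int\varphi_n\,dP_n+\pi_n+o(1).$$

*Proof.* Let $p_t$ be the transition density with respect to $m$. For an interval with one jump, Lemma B.3 defines an event of probability at least $1-\epsilon_n$, on which we call the jump *regular*. Here $\epsilon_n\to0$. Let $\tilde p$ be the transition sub-density on this event. The same lemma shows that

$$L_i=\frac{\tilde p(X_{i-1},X_i)}{p_1(X_{i-1},X_i)}\,\mathbf 1(\Lambda_i\le\ln n)\le n\epsilon_n .$$

Under $P_n$, the conditional mean of $L_i$ given the past is at most one. Put $\bar L=n^{-1}\sum L_i$ and $u=\epsilon_n^{-1/2}$. By convexity, $e^{uL_i/n}\le1+(e^{u\epsilon_n}-1)L_i/(n\epsilon_n)$. Successive conditioning gives

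$$E_{P_n}e^{u\bar L}\le\exp\{(e^{u\epsilon_n}-1)/\epsilon_n\}\le e^{u+1}.$$

Hence $P_n(\bar L>1+t)\le e^{1-ut}$, and $E_{P_n}(\bar L^N-1)_+\to0$.

Let $B$ be the event that the jumps fall in distinct intervals, are all regular, and all have $\Lambda_i\le\ln n$. Its complement has probability at most $\pi_n+N\epsilon_n+N^2/n$. The contribution of $B$ to the power is

$$n^{-N}\sum_{i_1,\dots,i_N\text{ distinct}}E_{P_n}(\varphi_nL_{i_1}\cdots L_{i_N})\le E_{P_n}(\varphi_n\bar L^N)\le E_{P_n}\varphi_n+o(1).\qquad\square$$

For a standard Brownian motion on $[0,1]$ with one jump of height $c_n$,

$$\pi_n=\Phi\left(\sqrt n\,|c_n|-\sqrt{2\ln n}\right)+o(1).\tag{2}$$

This Gaussian case, and the truncation of the likelihood ratio, are classical (Burnashev and Begmatov, 1990; Ingster and Suslina, 2003).

The theorem suggests rejecting when some $\Lambda_i$ exceeds $\ln n$. We must therefore certify from the data that a move had probability below $1/n$, although no comparable move may have been observed. This is possible because a continuous path has to cross every intermediate level. We estimate how hard each small step is from the *slow* movements of the process, and then combine the steps. The slow movements are described by

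$$R(v,z)=\frac1q\int_0^\infty e^{-t/q}P_v(X_t>z)\,dt$$

for large $q$. For every diffusion, $R$ is nondecreasing in $v$, and replacing the integral by a sum causes an error with a universal bound (Lemma A.2).

**The statistic.** Fix a window length $\ell$ with $4\le\ell<n/2$ and a level $\alpha\in(0,1)$. Put $b=\ln(4n\ell^6/\alpha)$. Let $1\le i\le n-2\ell$ and suppose $X_{i-1}<X_i$. If $X_{i-1}>X_i$, apply the construction to $-X$; in case of equality put $\hat p_i=1$. For integers $1\le M\le G<\ell$ and $2\le q\le\sqrt\ell$, proceed in three steps.

*Step 1: bounds for $R$.* Call $\{X_{i+1},\dots,X_{i+G}\}$ the grid, and define

$$Y_k(z)=\frac1q\sum_{j=1}^{q^2}e^{-j/q}\,\mathbf 1(X_{k+j}>z)\in[0,1].$$

For grid points $u<v$, let $n_{uv}$ be the number of $k\in[i+G,i+\ell]$ with $u<X_k\le v$. Let $\bar Y_{uv}(z)$ be the average of $Y_k(z)$ over these $k$. Pairs with $n_{uv}=0$ are omitted. Put

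$$\varepsilon_{uv}=q\sqrt{b/n_{uv}}+(6+\ln q)/q,$$

$$\underline R(v,z)=0\vee\max_{u<v}\{\bar Y_{uv}(z)-\varepsilon_{uv}\},\qquad \overline R(u,z)=1\wedge\min_{v>u}\{\bar Y_{uv}(z)+\varepsilon_{uv}\}.$$

*Step 2: bounds for scale and speed.* Let $z_0<\dots<z_K=z$ be the distinct values among $X_{i+1},\dots,X_{i+M}$ that lie strictly between $X_{i-1}$ and $X_i$. For $1\le k\le K$ put

$$\hat s_k=\frac{[\underline R(z_k,z)-\overline R(z_{k-1},z)]_+}{\overline R(z,z)},\qquad \hat m_k=q\,\frac{[\underline R(z,z_{k-1})-\overline R(z,z_k)]_+}{1-\underline R(z,z)}.$$

*Step 3: combining the cells.* For $\theta>0$, start from $F_0=1$, $D_0=0$ and iterate

$$F_k=F_{k-1}+\hat s_kD_{k-1},\qquad D_k=D_{k-1}+\theta\hat m_kF_{k-1}.\tag{3}$$

If Step 2 yields fewer than two points, read $F_K$ as $1$. Finally, let

$$\hat p_i=\min_{M,G,q}\ \inf_{\theta>0}\ e^\theta/F_K .$$

**The test rejects when $\min_i\hat p_i\le\alpha/(4n)$.** It depends on the data only through their order, including ties.

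Several ingredients have precedents. Step 1 is a confidence band for a monotone function, in the spirit of Dümbgen (2003). Bounding a p-value over a confidence set is the device of Berger and Boos (1994). Recovering a scalar diffusion from its transition operator goes back to Hansen, Scheinkman and Touzi (1998) and Gobet, Hoffmann and Reiß (2004), who work with smooth coefficients.

## 3. CRITICAL VALUE AND POWER OF THE TEST

Fix a reference diffusion, with its functions $R$ and $\Lambda$. We say that the data are *covered at $i$* if

$$R(u,z)-\varepsilon_{uv}\le\bar Y_{uv}(z)\le R(v,z)+\varepsilon_{uv}\tag{4}$$

for all $G$ and $q$, all pairs $u<v$ of Step 1, and all grid points $z$ strictly between $X_{i-1}$ and $X_i$. For a downward move, this and the following statements refer to the reflected data and diffusion.

**LEMMA 3.1.** *Let the data be adapted to $(\mathcal F_k)$, and let the reference diffusion be known at time $i$. Suppose that for all $q$, all interior $z$ and $i\le k\le i+\ell$,*

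$$|E(Y_k(z)\mid\mathcal F_k)-R(X_k,z)|\le(6+\ln q)/q.\tag{5}$$

*Then, given $\mathcal F_i$, the data are covered at $i$ with probability at least $1-\alpha/(2n)$. This remains true if each grid is replaced by any $\mathcal F_{i+G}$-measurable set of at most $G$ states.*

*Proof.* Fix $G$ and $q$, condition on $\mathcal F_{i+G}$, and fix $u,v,z$. Split the indices $k\in[i+G,i+\ell]$ into residue classes modulo $q^2$. Within a class, the successive indices with $u<X_k\le v$ are stopping times, and $Y_k(z)$ is known by the next such index. So the corresponding terms $Y_k(z)-E(Y_k(z)\mid\mathcal F_k)$, continued by zeros, are martingale differences. Each has conditional range of length at most one.

By the Hoeffding–Azuma inequality, the sum of the first $j$ terms exceeds $\sqrt{jb}$ in absolute value with probability at most $2e^{-b}$. There are at most $\ell$ pairs (class, $j$), and at most $\ell^5$ choices of $(G,q,u,v,z)$. Thus all these bounds hold outside an event of probability at most $2\ell^6e^{-b}=\alpha/(2n)$.

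By Cauchy–Schwarz, the sum over all $q^2$ classes is then at most $q\sqrt{n_{uv}b}$ in absolute value. Divide by $n_{uv}$, and use (5) and the monotonicity of $R(\cdot,z)$. □

**LEMMA 3.2.** *If the data are covered at $i$, then $\hat p_i\ge e^{-\Lambda_i}$.*

*Proof.* We use the increasing solutions $\psi_\theta$ and the ratios $h_\theta=\psi_\theta'/\psi_\theta$ of Appendix A. Let $J_k=(z_{k-1},z_k]$, $s_k=s(z_k)-s(z_{k-1})$ and $m_k=m(J_k)$. Write $\psi=\psi_{1/q}$, $h=h_{1/q}(z)$ and $\rho=R(z,z)$. Lemma A.1 gives

$$\frac{R(z_k,z)-R(z_{k-1},z)}{\rho}=h\int_{J_k}\frac{\psi'}{\psi'(z)}\,ds,\qquad q\,\frac{R(z,z_{k-1})-R(z,z_k)}{1-\rho}=\frac1h\int_{J_k}\frac{\psi}{\psi(z)}\,dm.\tag{6}$$

Both integrands are at most one. By (4), $\underline R\le R\le\overline R$ at all the points used. Therefore

$$\tilde s_k:=\hat s_k/h\le s_k,\qquad \tilde m_k:=h\hat m_k\le m_k.\tag{7}$$

Running (3) with $(\tilde s_k,\tilde m_k)$ multiplies $D_k$ by $h$ and leaves $F_k$ unchanged. So the unknown factor $h$ cancels.

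Since $\psi_\theta$ and $\psi_\theta'$ are positive and nondecreasing,

$$\psi_\theta(z_k)\ge\psi_\theta(z_{k-1})+s_k\psi'_\theta(z_{k-1}),\qquad \psi'_\theta(z_k)\ge\psi'_\theta(z_{k-1})+\theta m_k\psi_\theta(z_{k-1}).$$

Induction gives $F_K\le\psi_\theta(z_K)/\psi_\theta(z_0)$. A path from $x=X_{i-1}$ to $y=X_i$ must pass from $z_0$ to $z_K$. Hence $1/F_K\ge E_xe^{-\theta T_y}$ for every $\theta$. □

**THEOREM 3.3.** *Let $X$ be any diffusion and $f$ any monotone function. For all $n$, $\ell$ and $\alpha$ as above, the test applied to $f(X_0),\dots,f(X_n)$ rejects with probability at most $\alpha$.*

*Proof.* First let $f$ be the identity. Lemma A.2 gives (5), so the two lemmas above imply

$$P(\hat p_i<e^{-\Lambda_i})\le\alpha/(2n).\tag{8}$$

By (1), $e^{-\Lambda_i}$ is at least the smaller of the two one-sided p-values of $X_i$ given $X_{i-1}$. Thus $P(e^{-\Lambda_i}\le\alpha/(4n))\le\alpha/(2n)$. Summing over $i$ proves the claim.

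For general $f$ it suffices to prove (8), with $\Lambda_i$ still computed from $X$. By symmetry, take $f$ nondecreasing and the move upward. For an observed grid value $a$, let $a^{(j)}$ be the largest point of $f^{-1}(a)$ if there is one. Otherwise let $a^{(j)}\in f^{-1}(a)$ increase to the supremum as $j\to\infty$. These points can be chosen $\mathcal F_{i+G}$-measurably.

Compute the statistic from $X$, with each grid and partition point $a$ replaced by $a^{(j)}$. The partition still lies strictly between $X_{i-1}$ and $X_i$, which is all that the proof of Lemma 3.2 uses. So (8) holds for this statistic. On every path, for large $j$, we have $\mathbf 1(f(X_k)>a)=\mathbf 1(X_k>a^{(j)})$ for all $k$ and $a$. The statistic then equals the one computed from $f(X)$, and Fatou's lemma gives (8). □

For the power we assume

$$\frac{\ln\ell}{\ln\ln n}\to\infty,\qquad \frac\ell n\to0,\qquad \alpha\ge\frac1{\ln n}.\tag{9}$$

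**THEOREM 3.4.** *Assume (9), and let the data be unrounded. On $\mathcal D(\kappa)$, the test has power at least $\pi_n-o(1)$.*

*Consequently, the total variation distance between $P_n$ and $Q_n$ is $\pi_n+o(1)$. With $\alpha=1/\ln n$, the sum of the error probabilities of the test is within $o(1)$ of the minimum over all tests of $P_n$ against $Q_n$.*

*Proof.* The first assertion is proved in Appendix C. The others follow from it and Theorems 2.1 and 3.3. □

The statistic for each return uses only a short window. For this reason it also works under stochastic volatility, where $X$ need not be Markov.

**THEOREM 3.5.** *In the original time scale, let $dX_t=\mu_tdt+\sigma_tdW_t$ on $[0,1]$. Let $\mu$ be progressively measurable with bounded paths. Let $\sigma$ be adapted and strictly positive, with Hölder-continuous paths of some fixed order. Assume (9) and $\ln\ell=o(\ln n)$.*

*(a) The test rejects with probability at most $\alpha+o(1)$.*

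*(b) If a jump of height $c_n\sigma_\tau$, with $c_n$ nonrandom, is added at an independent uniform time $\tau$, the power is at least*

$$\Phi\left(\sqrt n\,|c_n|-\sqrt{2\ln n}\right)-o(1).$$

*Proof.* See Appendix C. □

By (2), no test with vanishing size improves on (b), even for Brownian motion. The single choice $\ell=\lceil e^{\sqrt{\ln n}}\rceil$ satisfies the conditions of both power theorems.

## 4. COMPARISON WITH THE COMPETING TESTS

The statistics of Lee and Mykland and of Lee and Ploberger divide each return by a local estimate of volatility. Theorem 3.5 covers the null model of Lee and Ploberger and reaches the sharp boundary there. Outside such models, the behavior can be very different. Round a Brownian motion to a fixed tick, and start it inside a tick cell. If the recorded price moves at all, then with probability tending to one its first move follows a full window of zero returns. The standardized return is then infinite, while our test keeps its level.

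Time homogeneity cannot be dropped from Theorem 3.3. Given the jump time, discrete observations of a Brownian motion with a jump have the same law as those of a Brownian motion with a smooth deterministic drift. A test of level $\alpha$ for all continuous, time-inhomogeneous Markov processes therefore has power at most $\alpha$ against such a jump, whatever its height.

Our results have three limits.

1. They concern a bounded number of jumps. As Lee and Ploberger observe, tests based on sums can do better against many small ones.
2. Rounding is covered only for the level, and additive noise is not covered.
3. The confidence bounds are very conservative. We make no claim of useful power at customary sample sizes, and report no simulations.

## References

Aït-Sahalia, Y. (2002): "Telling from discrete data whether the underlying continuous-time model is a diffusion," *Journal of Finance*, 57, 2075–2112.

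Aït-Sahalia, Y., and J. Jacod (2009): "Testing for jumps in a discretely observed process," *Annals of Statistics*, 37, 184–222.

Barndorff-Nielsen, O., and N. Shephard (2006): "Econometrics of testing for jumps in financial economics using bipower variation," *Journal of Financial Econometrics*, 4, 1–30.

Berger, R., and D. Boos (1994): "P values maximized over a confidence set for the nuisance parameter," *Journal of the American Statistical Association*, 89, 1012–1016.

Burnashev, M., and I. Begmatov (1990): "On a problem of signal detection leading to stable distributions," *Theory of Probability and Its Applications*, 35, 556–560.

Dümbgen, L. (2003): "Optimal confidence bands for shape-restricted curves," *Bernoulli*, 9, 423–449.

Gobet, E., M. Hoffmann, and M. Reiß (2004): "Nonparametric estimation of scalar diffusions based on low frequency data," *Annals of Statistics*, 32, 2223–2253.

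Hansen, L., J. Scheinkman, and N. Touzi (1998): "Spectral methods for identifying scalar diffusions," *Journal of Econometrics*, 86, 1–32.

Ingster, Yu., and I. Suslina (2003): *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Itô, K., and H. McKean (1965): *Diffusion Processes and Their Sample Paths*. Springer.

Kac, I., and M. Krein (1974): "On the spectral functions of the string," *American Mathematical Society Translations (2)*, 103, 19–102.

Kotani, S., and S. Watanabe (1982): "Krein's spectral theory of strings and generalized diffusion processes," *Lecture Notes in Mathematics*, 923, 235–259.

Kumagai, T. (2004): "Heat kernel estimates and parabolic Harnack inequalities on graphs and resistance forms," *Publications of the RIMS*, 40, 793–818.

Lee, S., and P. Mykland (2008): "Jumps in financial markets: a new nonparametric test and jump dynamics," *Review of Financial Studies*, 21, 2535–2563.

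Lee, T., M. Loretan, and W. Ploberger (2013): "Rate-optimal tests for jumps in diffusion processes," *Statistical Papers*, 54, 1009–1041.

Lee, T., and W. Ploberger (2009): "Rate-optimal tests for jumps in diffusion processes," working paper.

Ma, H., and L. Feng (2026): "Adaptive test for jump," arXiv:2605.20828.

Watanabe, S. (1995): "Generalized arc-sine laws for one-dimensional diffusion processes and random walks," *Proceedings of Symposia in Pure Mathematics*, 57, 157–172.

## APPENDIX A. THE RESOLVENT OF A GENERAL DIFFUSION

We recall standard facts (Itô and McKean, 1965, Chapter 4). The generator is $(d/dm)(d/ds)$, and a prime denotes the right derivative with respect to $s$. On the interior of the state interval, the equation $df'=\theta f\,dm$ has positive solutions $\psi_\theta$ (increasing) and $\check\psi_\theta$ (decreasing) with

$$E_ve^{-\theta T_z}=\frac{\psi_\theta(v)}{\psi_\theta(z)}\quad(v\le z),\qquad E_ve^{-\theta T_z}=\frac{\check\psi_\theta(v)}{\check\psi_\theta(z)}\quad(v\ge z).$$

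Put $h_\theta=\psi_\theta'/\psi_\theta$ and $\check h_\theta=-\check\psi_\theta'/\check\psi_\theta$. Both are positive, and the Wronskian $w=\psi_\theta\check\psi_\theta(h_\theta+\check h_\theta)$ is constant in space. The density $p_t$ is continuous and symmetric, $p_t(z,z)$ is nonincreasing in $t$, and

$$g_\theta(v,z):=\int_0^\infty e^{-\theta t}p_t(v,z)\,dt=\frac{E_ve^{-\theta T_z}}{h_\theta(z)+\check h_\theta(z)}.\tag{10}$$

We also use one result on Krein strings (Kac and Krein, 1974; Kotani and Watanabe, 1982). For fixed $z$, each of $h_\theta(z)$ and $\check h_\theta(z)$ has the form

$$c_0+c_1\theta+\int_{(0,\infty)}\frac{\theta}{\theta+\xi}\,\omega(d\xi),\tag{11}$$

with $c_0,c_1\ge0$ and a nonnegative measure $\omega$.

**LEMMA A.1.** *For interior $z$, the function $R(\cdot,z)$ is nondecreasing. With $\theta=1/q$ and interior $v\le z$,*

$$\rho:=R(z,z)=\frac{\check h_\theta(z)}{h_\theta(z)+\check h_\theta(z)},\qquad R(v,z)=\rho\,\frac{\psi_\theta(v)}{\psi_\theta(z)},\qquad 1-R(z,v)=(1-\rho)\frac{\psi_\theta'(v)}{\psi_\theta'(z)}.$$

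The first formula is familiar from generalized arc-sine laws (Watanabe, 1995). The lemma holds for all real $q>0$.

*Proof.* By the strong Markov property, $R(v,z)=\rho E_ve^{-\theta T_z}$ for $v\le z$, and $1-R(v,z)=(1-\rho)E_ve^{-\theta T_z}$ for $v\ge z$. This gives monotonicity and the second formula.

The function $f=R(\cdot,z)$ solves the resolvent equation $df'=\theta(f-\mathbf 1_{(z,\infty)})dm$. Computing $f'(z)$ from each side gives $\rho h_\theta(z)=(1-\rho)\check h_\theta(z)$, which is the first formula.

Applied at $v$, the first formula reads $1-R(v,v)=\psi'_\theta(v)\check\psi_\theta(v)/w$. Hence $1-R(z,v)=\psi_\theta'(v)\check\psi_\theta(z)/w$, which gives the third. □

**LEMMA A.2.** *For every diffusion, every state $v$, every interior $z$ and every integer $q\ge2$,*

$$\Big|\frac1q\sum_{j=1}^{q^2}e^{-j/q}P_v(X_j>z)-R(v,z)\Big|\le\frac{5+\ln q}{q}.$$

*Proof.* Let $\chi(t)=P_z(X_t>z)$. We first show that

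$$|d\chi/dt|\le1/t.\tag{12}$$

The functions $P_z(X_t>z)$ and $P_z(X_t<z)$ are lower semicontinuous, and their sum $1-p_t(z,z)m(\{z\})$ is continuous for $t>0$. So $\chi$ is continuous there. By Lemma A.1, its Laplace transform is $\rho(\theta)/\theta$, where $\rho(\theta)=\check h_\theta/(h_\theta+\check h_\theta)$ at $z$.

Formula (11) extends $h$ and $\check h$ holomorphically off the negative axis. For $|\arg\theta|\le3\pi/4$, both are nonzero and lie in the convex cone spanned by $1$ and $\theta$. The angle between them is therefore at most $3\pi/4$, which gives $|\rho(\theta)|\le\sqrt2$. Laplace inversion along the boundary of this sector, followed by differentiation, yields

$$\Big|\frac{d\chi}{dt}\Big|=\frac1{2\pi}\Big|\int_{\arg\theta=\pm3\pi/4}e^{\theta t}\rho(\theta)\,d\theta\Big|\le\frac{\sqrt2}{\pi}\int_0^\infty e^{-ut/\sqrt2}du=\frac2{\pi t}.$$

This proves (12).

Now condition on $T=T_z$. The conditional probability of $X_t>z$ is constant for $t<T$ and equals $\chi(t-T)$ afterwards. Compare the infinite sum with the integral on each interval $(j-1,j]$, leaving out the common factor $1/q$. There are three contributions:

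- The variation of $e^{-t/q}$ contributes at most $1$ in total.
- At most two intervals meet $[T,T+1]$, and each contributes at most $1$ more.
- By (12), the later intervals contribute at most $\int_1^\infty e^{-u/q}u^{-1}du\le1+\ln q$.

The error is thus at most $(4+\ln q)/q$. Truncating the sum at $q^2$ adds at most $e^{-q}\le1/q$. □

## APPENDIX B. ESTIMATES UNDER THE DOUBLING CONDITION

Ranks and $\Lambda$ are unchanged by passing to natural scale, so we work there. The positive constants $c,C,\gamma$ depend only on $\kappa$, and $\asymp$ denotes equality up to such constants. Put

$$a_n=(\ln\ln n)^2.$$

Let $V(z,r)=m([z-r,z+r])$, and let $r(z,t)$ solve $rV(z,r)=t$. To *normalize at* a point means to choose the natural scale so that this point is $0$ and $r(0,1)=1$. Estimates like those of the next lemma are well known (see Kumagai, 2004).

**LEMMA B.1.** *On $\mathcal D(\kappa)$ the following hold.*

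*(a) $h_\theta(z)\asymp\check h_\theta(z)\asymp1/r(z,1/\theta)$, and $cu^\gamma\le h_{u\theta}/h_\theta\le Cu^{1-\gamma}$ for $u\ge1$.*

*(b) After normalizing, for $A\ge1$, $|z|\le A$ and intervals $J\subset[-A,A]$,*

$$cA^{\gamma-1}\le h_1(z)\le CA^C,\qquad c(|J|/A)^C\le m(J)\le CA^C|J|^\gamma.$$

*(c) $p_t(z,z)\asymp1/(t\,h_{1/t}(z))$, and $p_t(v,z)\ge P_v(T_z\le t)\,p_t(z,z)$.*

*Proof.* A doubling measure on the line satisfies the standard bounds

$$c(|J'|/|J|)^C\le m(J')/m(J)\le C(|J'|/|J|)^c\tag{13}$$

for nested intervals $J'\subset J$.

(a) For every $r>0$,

$$\tfrac12\min\{1/r,\ \theta m([z,z+r])\}\le\check h_\theta(z)\le1/r+\theta m([z,z+r]).$$

To see this, write $-\check\psi_\theta'(z)=-\check\psi_\theta'(z+r)+\theta\int_z^{z+r}\check\psi_\theta\,dm$. By convexity, the first term is at most $\check\psi_\theta(z)/r$, which gives the upper bound. If $\check h_\theta(z)\le1/(2r)$, convexity gives $\check\psi_\theta\ge\check\psi_\theta(z)/2$ on $[z,z+r]$, which gives the lower bound. Take $r=r(z,1/\theta)$ and use (13). The function $h_\theta$ is treated symmetrically. By (13), $rV(z,r)$ grows between two powers of $r$ with exponents above one, which gives the second claim.

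(b) The bounds on $m(J)$ follow from (13) and $V(0,1)=1$. If $r(z,1)\le1$, then $1/r(z,1)\le V(0,2A)\le CA^C$, which bounds $h_1$ from above. For the lower bound put $t=AV(0,A)\ge A$. Then $r(z,t)\le2A$, so (a) gives $h_1(z)\ge ct^\gamma/A$.

(c) At $(z,z)$, monotonicity in time gives $tp_t\le eg_{1/t}$ and $g_{1/(ut)}\le eg_{1/t}+utp_t$. By (a) and (10), we can fix $u$ with $g_{1/(ut)}\ge2eg_{1/t}$. This proves the first claim. By (10), $p_\cdot(v,z)$ is the convolution of the law of $T_z$ with the nonincreasing function $p_\cdot(z,z)$. This proves the second. □

**LEMMA B.2.** *On $\mathcal D(\kappa)$, for $x\ne y$, the supremum defining $\Lambda=\Lambda(x,y)$ is attained at some $\theta^*\asymp\Lambda$. As either point moves away from the other, $\Lambda$ increases continuously from $0$ to $\infty$. Moreover,*

$$p_1(x,y)\ge\frac{c\,e^{-\Lambda}}{(1+\Lambda)\,h_1(y)}.\tag{14}$$

*Proof.* Take $x<y$ and put $S(\theta)=-\ln E_xe^{-\theta T_y}=\int_x^yh_\theta$. By Lemma B.1(a),

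$$cu^\gamma\le S(u\theta)/S(\theta)\le Cu^{1-\gamma}\qquad(u\ge1).\tag{15}$$

Hence $S(\theta)-\theta$ has a positive maximum, at a point $\theta^*$ where $dS/d\theta=1$. Fix a constant $u$ so large that $S(u\theta)\ge2S(\theta)$ and $S(\theta/u)\ge2S(\theta)/u$. Comparing $\theta^*$ with $u\theta^*$ and with $\theta^*/u$ gives

$$\theta^*/u\le\Lambda\le S(\theta^*)\le u\theta^*.$$

The claims on the dependence on $x$ and $y$ follow from (15) and Lemma B.1(b).

By Lemma B.1(c), it remains to show that $P_x(T_y\le1)\ge ce^{-\Lambda}/(1+\Lambda)$. We use exponential tilting, and assume first that $\Lambda\ge\Lambda_0$, a large constant.

Split $[x,y]$ into $\lceil S(\theta^*)\rceil\asymp\Lambda$ pieces on which $h_{\theta^*}$ has the same integral. This integral lies in $[1/2,1]$. Then $\theta^*T_y=\sum\xi_k$, where the $\xi_k$ are the rescaled passage times and are independent. Let $\tilde P$ have density proportional to $e^{-\theta^*T_y}$. Under $\tilde P$, the $\xi_k$ remain independent and their sum has mean $\theta^*$. Their third moments are uniformly bounded, because the tilting density of $\xi_k$ is at most $e^{1-\xi_k}$.

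Their variances are bounded below. Indeed, by (15) applied to each piece,

$$cv^\gamma-1\le-\ln\tilde Ee^{-v\xi_k}\le C(1+v)^{1-\gamma}\qquad(v>0).$$

If a sequence of such laws had variances tending to zero, a subsequence would converge to a point mass. Its Laplace exponent would be linear in $v$, contradicting one of these bounds.

The Berry–Esseen theorem now applies, with variance $\asymp\Lambda$ and error at most $C\Lambda^{-1/2}$. Choosing first $C_1$ and then $\Lambda_0$ large gives $\tilde P(-C_1<\theta^*(T_y-1)\le0)\ge\Lambda^{-1/2}$. Therefore

$$P_x(T_y\le1)=e^{-\Lambda}\tilde E\left[e^{\theta^*(T_y-1)};\,T_y\le1\right]\ge e^{-\Lambda-C_1}\Lambda^{-1/2}.$$

If $\Lambda<\Lambda_0$, move $y$ to the right until $\Lambda=\Lambda_0$. This only lowers the hitting probability. □

**LEMMA B.3.** *Consider a diffusion in $\mathcal D(\kappa)$ and a sampling interval that starts at $x$, contains one jump at a uniform time, and ends at $Y$. There are numbers $\epsilon_n\to0$, depending only on $\kappa$, and an event of probability at least $1-\epsilon_n$ with these properties:*

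*(a) On the event, $|\Lambda(x,Y)-\ln n|>a_n$.*

*(b) The sub-density of $Y$ on the event satisfies $\tilde p(x,y)\le n\epsilon_n\,p_1(x,y)$ whenever $\Lambda(x,y)\le\ln n$.*

*Proof.* Let $U$ be the state just after the jump, $\tau$ the remaining time, and $\delta=1/\ln\ln n$. Let $B_0$ be the event that $\tau\ge\delta$ and $h_1(Y)\le h_1(U)/\delta$.

Normalize at $U$. By Lemma B.1(b), the second condition can fail only if $|Y|\ge A$, where $A=c\delta^{-c}$. By (1) with $\theta=1$, this has probability at most $2\exp(1-cA^\gamma)$. So $P(B_0)\to1$ uniformly.

Symmetry and Cauchy–Schwarz give $p_\tau(U,y)^2\le p_\tau(U,U)p_\tau(y,y)$. By Lemma B.1(c), the sub-density of $Y$ on $B_0$ is therefore at most

$$C\delta^{-3/2}/h_1(y).\tag{16}$$

The set of $y>x$ with $|\Lambda(x,y)-\ln n|\le a_n$ is an interval $[y_1,y_2]$. Using the maximizer $\theta^*\asymp\ln n$ for $y_1$ gives $\int_{y_1}^{y_2}h_{\theta^*}\le2a_n$. Hence $\int_{y_1}^{y_2}h_1\le Ca_n(\ln n)^{-\gamma}$. Normalize at $y_1$. For large $n$, Lemma B.1(b) gives $y_2-y_1\le Ca_n(\ln n)^{-\gamma}$, and then

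$$\int_{y_1}^{y_2}\frac{dm}{h_1}\le(\ln n)^{-c}.$$

This integral does not depend on the normalization. The case $y<x$ is symmetric. By (16), removing $\{|\Lambda(x,Y)-\ln n|\le a_n\}$ from $B_0$ costs probability $o(1)$. This defines the event and proves (a).

In (b) we may now assume $\Lambda\le\ln n-a_n$. Then (14) and (16) give $\tilde p/p_1\le C\delta^{-3/2}(1+\ln n)\,ne^{-a_n}=o(n)$. □

## APPENDIX C. THE PROOFS OF THEOREMS 3.4 AND 3.5

We say that $t$ observations are *$\beta$-dense* if every open interval of length $t^{-\beta}$ in $[-t^\beta,t^\beta]$ contains at least $t^\beta$ of them.

**LEMMA C.1.** *There is $\beta=\beta(\kappa)>0$ with the following property. After normalizing at the starting point, $X_1,\dots,X_t$ are $\beta$-dense with probability tending to one as $t\to\infty$, uniformly on $\mathcal D(\kappa)$.*

*Proof.* Put $A=t^\beta$. It suffices to treat $O(A^2)$ fixed intervals $J\subset[-A,A]$ of length $1/(3A)$. Let $u$ be the midpoint of $J$. Let $\tau_1=T_u$, and let $\tau_{j+1}$ be the first visit to $u$ after $\tau_j+2$. By Lemma B.1,

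$$1-Ee^{-\tau_1/t}\le C\Big|\int_0^uh_{1/t}\Big|\le CA^Ct^{-\gamma}.$$

The Markov property at time $2$ and (10) give

$$1-Ee^{-(\tau_{j+1}-\tau_j)/t}=\frac{\int_0^2e^{-v/t}p_v(u,u)\,dv}{g_{1/t}(u,u)}\le\frac{e^2g_1(u,u)}{g_{1/t}(u,u)}\le Ct^{-\gamma}.$$

With $j_0=\lceil t^{\gamma/2}\rceil$, it follows that $P(\tau_{j_0}>t/2)\le CA^Ct^{-\gamma/2}$.

The integer time $\lceil\tau_j\rceil+1$ precedes $\tau_{j+1}$. Given the past at $\tau_j$, the observation at this time lies in $J$ with probability at least

$$\int_JP_u(T_z\le1)\,p_2(z,z)\,m(dz)\ge cA^{-C}.$$

Here we used Lemma B.1, together with $P_u(T_z>1)\le C|\int_u^zh_1|\le1/2$ for $|z-u|\le cA^{-C}$.

The number of successes among the first $j_0$ trials thus dominates a binomial variable with mean $cj_0A^{-C}$. For small $\beta$ and large $t$, this mean exceeds $t^{\gamma/4}\ge2t^\beta$. By Chernoff's bound, the total failure probability is at most $CA^2\{A^Ct^{-\gamma/2}+\exp(-t^{\gamma/4}/8)\}$. This tends to zero for small $\beta$. □

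By (9), we can fix integer sequences $M,q,G$ such that each of

$$\ln\ln n,\quad\ln M,\quad\ln q,\quad\ln G,\quad\ln\ell\tag{17}$$

is of smaller order than the next. The following lemma is deterministic.

**LEMMA C.2.** *Assume (9), fix $\beta>0$, and take a reference diffusion in $\mathcal D(\kappa)$, normalized at $X_i$. Suppose the data are covered at $i$, and $X_{i+1},\dots,X_{i+t}$ are $\beta$-dense for $t=M,G,\ell$. For large $n$, uniformly in the diffusion and the data, $\Lambda_i\ge\ln n+a_n$ implies $\hat p_i\le\alpha/(4n)$.*

*Proof.* Take $X_{i-1}<X_i=0$. Choose $x\in[X_{i-1},0)$ with $\Lambda(x,0)=\ln n+a_n$, and let $\theta\asymp\ln n$ be its maximizer. Write $\Pi$ for a factor $(\ln n)^C$, where $C$ may change from line to line.

*The relevant region.* Since $\int_x^0h_1\le\Lambda(x,0)+1$, Lemma B.1(b) gives $|x|\le\Pi$ and $m([x,0])\le\Pi$. On $[x-1,1]$, Lemma B.1 then gives

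$$\Pi^{-1}\le h_\theta,\check h_\theta\le\Pi,\qquad \Pi^{-1}q^{\gamma-1}\le h_{1/q},\check h_{1/q}\le\Pi q^{-\gamma}.\tag{18}$$

Also $|x|\ge\Pi^{-1}$, because $\int_x^0h_\theta\ge\ln n$. Let $z_j<\dots<z_K=z$ be the partition points in $(x,0)$. By denseness for $t=M$, they cut $[x,0]$ into pieces of length at most $M^{-\beta}$.

*Accuracy of Step 1.* By denseness for $t=G$, each of these points has a grid point on either side at distance between $1/q$ and $2/q$. By denseness for $t=\ell$, the corresponding counts are at least $\ell^\beta-G\ge q^4b$. So their margins $\varepsilon_{uv}$ are at most $(7+\ln q)/q$.

By the proof of Lemma A.1, the slope of $R$ in its first argument is at most $\max(h_{1/q},\check h_{1/q})$. This is at most one by (18). Hence (4) shows that, at pairs of the points $z_j,\dots,z_K$, both $\underline R$ and $\overline R$ are within $\eta=C(\ln q)/q$ of $R$.

*Accuracy of Step 2.* We use the notation of (6) and (7). Lemmas A.1 and B.1(a) give $c\le\rho\le1-c$. By (18),

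$$1-\frac{\psi(x)}{\psi(z)}\le\int_x^0h_{1/q}\le\Pi q^{-\gamma},\qquad 1-\frac{\psi'(x)}{\psi'(z)}\le\frac{m([x,0])}{qh}\le\Pi q^{-\gamma}.$$

So the integrands in (6) are within $\Pi q^{-\gamma}$ of one. The errors from Step 1 lower $\tilde s_k$ by at most $C\eta/h$, and $\tilde m_k$ by at most $Cq\eta h$. Thus, for $j<k\le K$,

$$0\le s_k-\tilde s_k\le\Pi q^{-\gamma}\ln q,\qquad 0\le m_k-\tilde m_k\le\Pi q^{-\gamma}\ln q.\tag{19}$$

*Accuracy of Step 3.* Run (3) with $(\tilde s_k,\tilde m_k)$, restarting it from $F_j=1$, $D_j=0$. This can only lower $F_K$. Put $f_k=\check\psi_\theta(z_k)$ and $e_k=-\check\psi'_\theta(z_k)$, and consider the discrete Wronskian

$$w_k=D_kf_k+F_ke_k=D_{k-1}(f_k+\tilde s_ke_k)+F_{k-1}(e_k+\theta\tilde m_kf_k).$$

Since $f_{k-1}-f_k\le s_ke_{k-1}$ and $e_{k-1}-e_k\le\theta m_kf_{k-1}$,

$$\begin{aligned}
f_k+\tilde s_ke_k&\ge(1-\theta s_km_k)f_{k-1}-(s_k-\tilde s_k)e_{k-1},\\
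e_k+\theta\tilde m_kf_k&\ge(1-\theta s_km_k)e_{k-1}-\theta(m_k-\tilde m_k)f_{k-1}.
\end{aligned}$$

By (18) and (19), $w_k\ge(1-\delta_k)w_{k-1}$ with $\delta_k=\Pi(s_km_k+q^{-\gamma}\ln q)$. By (17),

$$\sum_k\delta_k\le\Pi\,(M^{-\beta}+Mq^{-\gamma}\ln q)\to0.$$

Hence $w_K\ge w_j/2=e_j/2\ge f_j/\Pi$. On the other hand, $D_K\le\theta m([x,0])F_K$, so $w_K\le\Pi F_Kf_K$. It follows that $F_K\ge f_j/(\Pi f_K)$.

By (18), the product $\psi_\theta\check\psi_\theta=w/(h_\theta+\check h_\theta)$ varies by at most a factor $\Pi$ on $[x,0]$. The integral of $h_\theta$ over the two end pieces $[x,z_j]$ and $[z_K,0]$ tends to zero. Therefore $F_K\ge\psi_\theta(0)/(\Pi\psi_\theta(x))$, and

$$\hat p_i\le\Pi e^{-\Lambda(x,0)}=\frac{\Pi e^{-a_n}}{n}\le\frac1{4n\ln n}\le\frac{\alpha}{4n}.\qquad\square$$

*Proof of Theorem 3.4.* With probability $1-O(N^2\ell/n)$, the jumps lie in distinct intervals, and each is followed by $2\ell$ observed intervals without jumps. Condition on such jump times and on the path up to the end $i$ of a jump interval. The window then follows the diffusion started at $X_i$.

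By Lemmas A.2, 3.1 and C.1, the coverage and denseness hypotheses of Lemma C.2 hold at all $N$ jump intervals with probability $1-o(1)$. By Lemma B.3(a), with probability at least $\pi_n-o(1)$ one of these intervals has $\Lambda_i>\ln n+a_n$. On the intersection of these events, the test rejects. □

*Proof of Theorem 3.5.* By stopping and truncation, we may assume that $|\mu|$, $\sigma$ and $1/\sigma$ are bounded by a constant, and that $|\sigma_t-\sigma_u|\le C|t-u|^H$ for some $H\in(0,1/2]$. This changes the process only on an event of arbitrarily small probability.

Measure time in sampling intervals and multiply $X$ and $W$ by $\sqrt n$. For $i-1\le k<k'\le i+2\ell$, put

$$\Delta=X_{k'}-X_k-\sigma_{i-1}(W_{k'}-W_k).$$

Its drift part is $O(\ell/\sqrt n)$, and its martingale part has bracket $O(\ell(\ell/n)^{2H})$. Since $\ell=n^{o(1)}$, the exponential martingale inequality gives, for large $n$,

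$$P(|\Delta|>n^{-H/2}\mid\mathcal F_k)\le n^{-4}.\tag{20}$$

As reference diffusion at $i$, take Brownian motion with volatility $\sigma_{i-1}$. By (20) and the boundedness of the normal density, $P(X_{k'}>z\mid\mathcal F_k)$ differs from its value under this diffusion by $O(n^{-H/2})$, uniformly in $z$. This is eventually below $1/q$ for all $q\le\sqrt\ell$. Together with Lemma A.2, it gives (5).

(a) By Lemma 3.1, the data are covered at every $i$ with probability at least $1-\alpha/2$. By Lemma 3.2, rejection then requires $|X_i-X_{i-1}|\ge\sigma_{i-1}\sqrt{2\ln n}$ for some $i$. By (20) and the normal tail bound, this has probability $O((\ln n)^{-1/2})$.

(b) Condition on $\tau$, and let $(i-1,i]$ contain it. With probability tending to one, $i\le n-2\ell$. The added jump does not affect later increments, so the data are covered at $i$ with probability tending to one. Lemma C.1 for Brownian motion and (20) give the required denseness, with $\beta/2$ in place of $\beta$.

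By Lemma C.2, outside an event of probability $o(1)$ the test rejects whenever

$$|X_i-X_{i-1}|/\sigma_{i-1}\ge\sqrt{2(\ln n+a_n)}=\sqrt{2\ln n}+o(1).$$

The left side equals $|Z+\sqrt n\,c_n(1+O(n^{-H}))|+o_P(1)$, with $Z$ standard normal. This gives the stated bound. □
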